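\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\df}{df}
\newcommand{\D}{\mathcal D}
\newcommand{\Dbar}{\overline{\mathcal D}}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Cross-Validation in Over-Parametrized Models: Local Asymptotic Risk of Wide ReLU Networks and Rule Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit of cross-validation (CV), and the asymptotic risk function of the CV-tuned predictor, in two classes of models with more parameters than observations. The first is two-layer ReLU networks with weight decay and an unpenalized affine term, trained to global optimality on inputs whose density is bounded above and below on a bounded convex set. The second is $L^1$-penalized ensembles of rules from a VC class, such as decision trees of bounded size. The loss is that of a generalized linear model, and the truth lies within order $n^{-1/2}$ of a parametric baseline.

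For leave-one-out, and for any other partition into folds that are a vanishing share of the sample, CV converges to Stein's unbiased risk estimate (SURE) in a Gaussian white noise experiment. On any finite grid of penalties, the out-of-sample loss of the CV-tuned predictor converges in distribution to the loss of its SURE-tuned counterpart. For linearly independent rules, the grid can be replaced by a compact interval. The proof does not expand the leave-out fits. It combines a one-sided inequality with the exact unbiasedness of CV.
\end{abstract}

\section{Introduction}

\paragraph{Background}
Many predictors are fitted by minimizing a penalized loss, with the weight on the penalty chosen by cross-validation (CV). To know how well such a predictor performs, one has to know what CV does. In regular parametric models the answer goes back to \citet{stone}: leave-one-out CV behaves like an information criterion. \citet{akw} recently turned this into a description of the tuned estimator. They consider Ridge and Lasso penalties and a true parameter of order $n^{-1/2}$. They show that leave-one-out CV converges to Stein's unbiased risk estimate (SURE) in the normal means model, and they derive the asymptotic risk as a function of the true parameter.

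\paragraph{Over-parametrized models}
That argument needs a fixed number of parameters and a smooth, strongly convex loss, so that deleting an observation moves the estimator by about one Newton step. Its authors list the over-parametrized regime among the cases it leaves open.

Neural networks and tree ensembles lack this structure. The inner weights of a network are not identified when the outer weights are near zero, its loss is neither convex nor twice differentiable in the weights, and it may have more neurons than there are observations. A tree ensemble searches over infinitely many splits. In both cases the features are learned from the data. Every refit can move them, drop them, or create new ones, and CV adds up the effects of as many as $n$ refits.

\paragraph{Main result}
We show that CV converges to SURE in these models as well. We study wide two-layer ReLU networks with weight decay, and $L^1$-penalized ensembles of rules from a VC class. The truth is a parametric baseline plus a bounded function $\theta_0/\sqrt n$. The limit experiment is Gaussian white noise with drift $\theta_0$, and the limiting estimator is a Lasso over a continuum of features. Theorem~\ref{thm:main} states that the out-of-sample loss of the CV-tuned predictor converges in distribution to the squared error of this estimator, tuned by SURE. The limit is the same for all partitions into folds that are a vanishing share of the sample.

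The limiting criterion treats the learned features as if they had been chosen in advance. For example, take a network with $d$ inputs, fitted by least squares under Gaussian noise with variance $\sigma^2$, and remove redundant neurons. At each penalty level in our scaling, the sum of squared leave-one-out errors equals
\[
\text{residual sum of squares}+2\sigma^2\,(d+1+\text{number of active neurons})+o_p(1).
\]

\paragraph{Key steps}
Call the difference between CV and in-sample loss the \emph{optimism}. First, we bound the optimism from below. The weights of the active features can be rescaled at a cost that is linear in the penalty. This alone forces the optimism to be at least the covariance penalty of a regression on those features, whatever else happens in the refits.

Second, we compute the mean of the optimism. CV is exactly unbiased for the risk of the leave-out fits, so this step only needs convergence of the fits.

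Third, we show that the lower bound has the same mean, which forces it to be tight. By Stein's identity, this amounts to showing that in the limit experiment the active features do not move, to first order, when the data are perturbed. We give separate arguments for rules and for ReLU neurons. Both rely on the roughness of the noise as a function of the feature.

Our results have several restrictions. The nonparametric part of the signal is local to zero. We study global minimizers, and make no claim about gradient descent. Narrow networks, deep ReLU networks and smooth activations are not covered. The penalty is chosen from a finite grid, as it is for the Lasso in \citet{akw}, except for linearly independent rules, where we allow an interval.

\paragraph{Literature}
The closest work is \citet{akw}, from which we take the question and the local framework. \citet{daehlen} study CV-tuned smooth estimators with a fixed true parameter. \citet{moody} and \citet{murata} proposed information criteria for networks, under smoothness and a non-singular Hessian. For singular models of fixed dimension, \citet{watanabe} proved that Bayesian leave-one-out CV is equivalent to an information criterion. His result concerns posterior averages rather than minimizers.

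Approximations of leave-one-out CV by Newton steps and related corrections are analyzed by \citet{wkm} and, for high-dimensional regression on given features, by \citet{rad} and \citet{bellec}. Oracle inequalities such as those of \citet{vdl} apply to arbitrary learners. Their remainders are at least of the order of the risk in our setting, so they do not identify the risk function. We are not aware of an earlier limit theorem for leave-one-out CV in either of our model classes.

The convex formulation of wide networks is due to \citet{bengio}. See \citet{neyshabur}, \citet{bach} and \citet{parhi} for its relation to weight decay and its statistical properties. Rule ensembles were proposed by \citet{friedman}, and the highly adaptive Lasso by \citet{hal}. Covariance penalties are developed in \citet{stein} and \citet{efron}. For a finite dictionary, the degrees of freedom of the Lasso equal the dimension of the active span \citep{zou,tibshirani}. For smooth continuous dictionaries the locations of the features contribute as well \citep{poon}. Sources of individual proof ideas are credited where we use them.

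\paragraph{Roadmap}
Section~\ref{sec:setup} contains definitions and assumptions. Section~\ref{sec:main} states the main result, outlines its proof, and lists the intermediate lemmas. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:fits} proves convergence of the fits, and Appendix~\ref{app:cv} convergence of CV. Appendices~\ref{app:rules} and~\ref{app:relu} analyze the limit experiment for rules and for networks. Appendix~\ref{app:risk} treats the tuned estimators.

\section{Setup}\label{sec:setup}

For each $n$ we observe i.i.d.\ pairs $(X_i,Y_i)$, $i=1,\dots,n$. The law $P$ of $X_i\in\mathbb R^d$ does not depend on $n$. The loss of a prediction $f$ is
\[
l(f,y)=b(f)-yf.
\]
This covers least squares ($b(f)=f^2/2$), logistic regression and Poisson regression.

We write predictors as $f_*+\theta/\sqrt n$. The baseline $f_*$ is a known offset, possibly zero, plus an unknown element of a finite-dimensional space $\V$ of unpenalized functions. The estimators below can be computed without knowing that element.

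\subsection{Definitions}

\begin{definition}[Empirical and expected loss]
Let the folds $I_1,\dots,I_K$ be a non-random partition of $\{1,\dots,n\}$. Define
\begin{align*}
L_n^k(\theta)&=\sum_{i\in I_k}\Big[l\big(f_*(X_i)+\tfrac{\theta(X_i)}{\sqrt n},Y_i\big)-l\big(f_*(X_i),Y_i\big)\Big]&&\text{Loss on fold $k$}\\
L_n(\theta)&=\textstyle\sum_kL_n^k(\theta)&&\text{Empirical loss}\\
L_n^{-k}(\theta)&=L_n(\theta)-L_n^k(\theta)&&\text{Leave-out loss}\\
\bar L_n(\theta,\theta_0)&=E[L_n(\theta)-L_n(\theta_0)].&&\text{Expected loss}
\end{align*}
\end{definition}

Thus $\bar L_n$ is $n$ times the out-of-sample regret relative to the truth $\theta_0$.

Let $\D=-\D$ be a dictionary of uniformly bounded features. A \emph{representation} of $\theta$ is a pair $(v,\mu)$, with $v\in\V$ and $\mu$ a finite positive measure on the dictionary, such that
\[
\theta=v+\int\phi\,d\mu(\phi).
\]
The penalty is the total mass $|\mu|$, that is, the $L^1$ norm of the coefficients.

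\begin{definition}[Estimators]
For $\lambda>0$, the fit $\hat\theta_n^\lambda$ minimizes $L_n(\theta)+\lambda|\mu|$ over all representations with finitely supported $\mu$. The leave-out fit $\hat\theta_n^{\lambda,-k}$ minimizes $L_n^{-k}(\theta)+\lambda|\mu|$. The minimizer is selected by any measurable rule that uses only the observations being fitted. If no minimizer exists, the rule may return any representation.
\end{definition}

\paragraph{Weight decay}
Let $\tilde x=(x,1)$. Consider an affine function plus a network $\sum_{j\le J}c_j(\beta_j\cdot\tilde x)_+$ of width $J\ge n$, with penalty $\tfrac12\sqrt n\lambda\sum_j(c_j^2+\|\beta_j\|^2)$. Rescaling each neuron optimally turns the penalty into $\sqrt n\lambda\sum_j|c_j|\|\beta_j\|$. This is $\lambda|\mu|$ for the dictionary of neurons with unit weight vectors. By Carath\'eodory's argument, some minimizer over representations has at most $n$ neurons. Hence every global minimizer of the training objective of the network is a fit in our sense.

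\paragraph{The limit experiment}
Let $h=b''(f_*)$, and let $\sigma^2(x)$ be the limiting conditional variance of $Y_i$. Let $H$ be $L^2(P)$ with inner product $\ip fg=E[h(X)f(X)g(X)]$ and norm $\|\cdot\|$. Let $\Sigma$ be multiplication by $\sigma^2/h$, and let $\Dbar$ be the closure of $\D$ in $H$.

\begin{definition}[Limiting estimator]
Let $G$ be the centered Gaussian process on $H$ with covariance $\ip f{\Sigma g}$, in a version that is continuous on $\Dbar$. Define
\begin{align*}
Z(\theta)&=\ip{\theta_0}\theta+G(\theta)&&\text{White noise observation}\\
L(\theta)&=\tfrac12\|\theta\|^2-Z(\theta).&&\text{Limiting empirical loss}
\end{align*}
The limiting fit $\hat\theta^\lambda$ minimizes $L(\theta)+\lambda|\mu|$ over representations with $\mu$ a Borel measure on $\Dbar$.

Let $F(\mu)$ be the closed span of $\V$ and the support of $\mu$. The \emph{active space} $F^\lambda$ is the closed span of the spaces $F(\mu)$ over all optimal $\mu$. We write $\Pi^\lambda$ for the orthogonal projection onto $F^\lambda$.
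\end{definition}

\begin{definition}[Estimators of risk]
\begin{align*}
CV_n(\lambda)&=\textstyle\sum_kL_n^k(\hat\theta_n^{\lambda,-k})&&\text{Cross-validation}\\
\df(\lambda)&=\trace(\Pi^\lambda\Sigma)&&\text{Covariance penalty}\\
SURE(\lambda)&=L(\hat\theta^\lambda)+\df(\lambda).&&\text{SURE}
\end{align*}
\end{definition}

Lemma~\ref{lem:stein} below shows that $SURE(\lambda)$ is unbiased for the risk of $\hat\theta^\lambda$, up to a constant.

\begin{definition}[Tuned estimators]
Let $\lambda_n^*$ minimize $CV_n$ over a set $\Lambda$, to within $1/n$, and let $\lambda^*$ minimize $SURE$ over $\Lambda$. The tuned estimators are $\hat\theta_n^*=\hat\theta_n^{\lambda_n^*}$ and $\hat\theta^*=\hat\theta^{\lambda^*}$.
\end{definition}

\subsection{Assumptions}

\begin{assumption}[Sequence of experiments]\label{as:seq}
The function $b$ is twice continuously differentiable, with $b''>0$. The functions $f_*$ and $\theta_0$ are bounded, and
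\[
E[Y_i\mid X_i]=b'\big(f_*(X_i)+\theta_0(X_i)/\sqrt n\big).
\]
Furthermore, $\Var(Y_i\mid X_i=x)\to\sigma^2(x)$ uniformly in $x$, $\inf_x\sigma^2(x)>0$, and $\sup_{n,x}E[Y_i^4\mid X_i=x]<\infty$.
\end{assumption}

The errors may be heteroskedastic and non-Gaussian, and $\theta_0$ need not have a representation.

\begin{assumption}[Model]\label{as:model}
One of the following holds.
\begin{enumerate}
\item \textbf{ReLU networks.} $P$ is concentrated on a bounded open convex set $\mathcal X$, where it has a density that is bounded above and away from zero. The space $\V$ consists of the affine functions, and $\D=\{\pm\phi_w:\|w\|=1\}$ with $\phi_w(x)=(w\cdot\tilde x)_+$.
\item \textbf{Rule ensembles.} $\D$ is a pointwise measurable VC-subgraph class of functions with values in $\{-1,0,1\}$. The space $\V$ is spanned by finitely many bounded functions that are linearly independent in $H$.
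\end{enumerate}
\end{assumption}

The second case places no restriction on $P$. It includes indicators of boxes, trees with a bounded number of leaves labeled $\pm1$, and threshold units.

\begin{assumption}[Folds]\label{as:folds}
The shares $p_k=|I_k|/n$ satisfy $\max_kp_k\to0$.
\end{assumption}

\begin{assumption}[Set for tuning]\label{as:grid}
One of the following holds.
\begin{enumerate}
\item $\Lambda$ is a finite subset of $(0,\infty)$.
\item $\Lambda$ is a non-degenerate compact interval in $(0,\infty)$, and the model is a rule ensemble with \emph{linearly independent rules}. This means that elements of $\Dbar$ are linearly independent modulo $\V$ whenever, modulo $\V$, they are nonzero and distinct up to sign.
\end{enumerate}
\end{assumption}

Suppose that $X$ has a positive density on the unit cube and that $\V$ consists of the constants. Then linear independence holds for decision stumps, for half-spaces, and for the orthants $\mathbf 1(x\ge w)$ of the highly adaptive Lasso. For half-spaces, consider the jump of a linear combination across each hyperplane. For orthants, consider its value just above a minimal corner $w$ with nonzero coefficient.

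\section{Main result and intermediate lemmas}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:seq}--\ref{as:folds} hold.
\begin{enumerate}
\item Jointly for any finite set of values $\lambda>0$,
\[
\big(CV_n(\lambda),\hat\theta_n^\lambda\big)\to_d\big(SURE(\lambda),\hat\theta^\lambda\big)\quad\text{in }\mathbb R\times H.
\]
\item If Assumption~\ref{as:grid} holds as well, then $\hat\theta^*$ exists and is unique almost surely, $\hat\theta_n^*\to_d\hat\theta^*$, and
\[
\bar L_n(\hat\theta_n^*,\theta_0)\to_d\tfrac12\|\hat\theta^*-\theta_0\|^2.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Risk function]\label{cor:risk}
Under Assumptions~\ref{as:seq}--\ref{as:grid}, for every $M>0$,
\[
E\big[\min\big(\bar L_n(\hat\theta_n^*,\theta_0),M\big)\big]\to E\big[\min\big(\tfrac12\|\hat\theta^*-\theta_0\|^2,M\big)\big].
\]
\end{corollary}

In Gaussian regression, CV can be read off a single fit. Let $q_n(\lambda)$ be the dimension of the subspace of $\mathbb R^n$ spanned by $\V$ and the active features of $\hat\theta_n^\lambda$, evaluated on the sample. For a network whose active neurons are linearly independent on the sample, modulo affine functions, this is $d+1$ plus the number of active neurons.

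\begin{corollary}[Equivalence to Mallows' $C_p$]\label{cor:cp}
Let Assumptions~\ref{as:seq}--\ref{as:folds} hold, with squared error loss and $N(0,\sigma^2)$ errors independent of $X_i$. Then for every $\lambda>0$ we have $q_n(\lambda)=O_p(1)$ and
\[
CV_n(\lambda)=L_n(\hat\theta_n^\lambda)+\sigma^2q_n(\lambda)+o_p(1).
\]
\end{corollary}

\subsection{Outline of proof}

The fits converge by standard empirical process arguments, and so does the in-sample loss. The difficulty lies in the optimism
\[
O_n(\lambda)=CV_n(\lambda)-L_n(\hat\theta_n^\lambda)=\sum_k\big[L_n^k(\hat\theta_n^{\lambda,-k})-L_n^k(\hat\theta_n^\lambda)\big].
\]
For leave-one-out, it depends on changes of order $n^{-1/2}$ in the local parameter. Convergence in distribution says nothing about changes this small.

\paragraph{A lower bound}
Let $\psi$ be a change of the fit obtained by slightly rescaling its coefficients, and let $S_k$ be the gradient of $L_n^k$ at the fit. Comparing the first-order conditions of the two problems gives, up to a negligible change of norm,
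\[
L_n^k(\hat\theta_n^{\lambda,-k})-L_n^k(\hat\theta_n^\lambda)\ge S_k[\psi]-\tfrac14\|\psi\|^2.
\]
The leave-out fit does not appear on the right. Maximizing over $\psi$ and summing over folds yields $O_n(\lambda)\ge\df(\lambda)-o_p(1)$.

\paragraph{Matching means}
Each leave-out fit is independent of its fold. After truncation, this gives $E[O_n(\lambda)]\approx E[G(\hat\theta^\lambda)]$. By Stein's identity, the right-hand side is the expected trace of the derivative of $\hat\theta^\lambda$ with respect to the data, weighted by $\Sigma$. If this derivative is $\Pi^\lambda$, the optimism and its lower bound have the same limiting mean. As in Scheff\'e's lemma, their difference must then vanish.

\paragraph{Why the features do not move}
Active features maximize the residual process $\phi\mapsto Z(\phi)-\ip{\hat\theta^\lambda}\phi$. For rules, we show that only finitely many features can maximize $Z$ minus a signal of bounded magnitude. The limiting problem is therefore an ordinary Lasso with a finite random dictionary. For networks, a neuron that moved at positive speed would require the residual process to be nearly maximal at every small distance from the neuron. The process is too rough for this to happen.

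\subsection{Intermediate lemmas}

The lemmas impose Assumptions~\ref{as:seq}--\ref{as:folds}. The \emph{size} of a representation is $\|v\|+|\mu|$. We write $e_i=Y_i-E[Y_i\mid X_i]$ and
\[
G_n^k(\theta)=\frac1{\sqrt n}\sum_{i\in I_k}e_i\theta(X_i),\qquad G_n=\sum_kG_n^k.
\]

\begin{lemma}[Rescaling inequality]\label{lem:rescale}
Let $A$ and $A'$ be convex differentiable losses. Let $(v,\mu)$ and $(v',\mu')$, representing $\theta$ and $\theta'$, minimize the corresponding penalized objectives for the same $\lambda$. Put $D=\nabla A'(\theta')-\nabla A(\theta)$. If $\psi=v''+\int g(\phi)\phi\,d\mu(\phi)$ with $v''\in\V$ and $|g|\le1$, then
\[
|D[\psi]|\le-D[\theta'-\theta].
\]
\end{lemma}

\begin{lemma}[Convergence of fits]\label{lem:fits}
The limiting fit $\hat\theta^\lambda$ exists and is unique for all $\lambda>0$. Fix $\lambda_0>0$. There is a random variable $R_0$, with finite moments of all orders, such that $L(\theta)+\lambda_0|\mu|\le1$ implies that the size is less than $R_0$.

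The samples and $Z$ can be defined on one probability space so that every subsequence has a further subsequence along which the following holds almost surely.
\begin{enumerate}
\item For every $R$, uniformly in $k$ and in finitely represented $\theta,\theta'$ of size at most $R$,
\begin{gather*}
L_n(\theta)\to L(\theta),\qquad G_n(\theta)\to G(\theta),\qquad L_n^k(\theta)\to0,\qquad G_n^k(\theta)\to0,\\
\frac1n\sum_i(h\theta\theta')(X_i)\to\ip\theta{\theta'},\qquad\sum_kG_n^k(\theta)G_n^k(\theta')\to\ip\theta{\Sigma\theta'}.
\end{gather*}
\item Eventually, all full-sample and leave-out minimizers with $\lambda\ge\lambda_0$ exist and have size less than $R_0$. If $\lambda_n\to\lambda$ in $[\lambda_0,\infty)$, then the fits at $\lambda_n$ converge to $\hat\theta^\lambda$ in $H$, uniformly in $k$, and every weak limit point of their measures is optimal for $\lambda$.
\end{enumerate}
\end{lemma}

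It is enough to prove our results along such subsequences, and we work along one from now on.

\begin{lemma}[Lower bound on the optimism]\label{lem:lower}
Almost surely, whenever $\lambda_n\to\lambda$ in $[\lambda_0,\infty)$ and the measures of $\hat\theta_n^{\lambda_n}$ converge weakly to $\mu$,
\[
\liminf_nO_n(\lambda_n)\ge\trace(\Pi_{F(\mu)}\Sigma),
\]
where $\Pi_{F(\mu)}$ projects onto $F(\mu)$. The same holds along subsequences.
\end{lemma}

When $F^\lambda$ has finite dimension, let $\rho^\lambda$ be the unpenalized minimizer of $L$ over $F^\lambda$. Then $Z=\ip{\rho^\lambda}\cdot$ on $F^\lambda$, so that
\begin{equation}\label{eq:sure}
SURE(\lambda)=\tfrac12\|\hat\theta^\lambda-\rho^\lambda\|^2-\tfrac12\|\rho^\lambda\|^2+\trace(\Pi^\lambda\Sigma).
\end{equation}

\begin{lemma}[Frozen features]\label{lem:frozen}
Fix $\lambda>0$ and a bounded function $u$. Let a subscript $t$ indicate that $Z$ is replaced by $Z+t\ip u\cdot$. Almost surely, $F^\lambda$ has finite dimension and equals $F(\mu)$ for every optimal $\mu$. Moreover, almost surely, as $t\to0$ within a set of Lebesgue density one at $0$,
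\[
\hat\theta_t^\lambda=\hat\theta^\lambda+t\Pi^\lambda u+o(t),\qquad\rho_t^\lambda=\rho^\lambda+t\Pi^\lambda u+o(t),\qquad\Pi_t^\lambda=\Pi^\lambda+o(t).
\]
\end{lemma}

\begin{lemma}[Unbiasedness of SURE]\label{lem:stein}
For every $\lambda>0$, $E[\df(\lambda)]=E[G(\hat\theta^\lambda)]<\infty$. Hence $E[SURE(\lambda)]=\tfrac12E\|\hat\theta^\lambda-\theta_0\|^2-\tfrac12\|\theta_0\|^2$.
\end{lemma}

\begin{lemma}[Convergence of CV to SURE]\label{lem:cv}
For every $\lambda>0$, $CV_n(\lambda)\to SURE(\lambda)$ in probability.
\end{lemma}

\begin{lemma}[Minimizers of SURE]\label{lem:ties}
Under Assumption~\ref{as:grid}, almost surely all minimizers of $SURE$ over $\Lambda$ give the same fit. Under Assumption~\ref{as:grid}.2, almost surely $F(\mu)=F^\lambda$ for all $\lambda$ and all optimal $\mu$, and the infimum of $SURE$ over $\Lambda$ equals its infimum over the rationals in $\Lambda$.
\end{lemma}

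\paragraph{Discussion of assumptions}
The particular form of the dictionary is used only to prove Lemmas~\ref{lem:frozen} and~\ref{lem:ties}. The other proofs need only a bounded VC class for which minimizers can be selected measurably. The width of the network enters through the first-order conditions, because a minimizer must be able to add one more feature. In this sense over-parametrization helps our argument. Assumption~\ref{as:folds} makes all leave-out fits converge to the same limit as the full-sample fit.

\section{Conclusion}\label{sec:conclusion}

Under local asymptotics, the equivalence of CV and SURE extends to wide two-layer ReLU networks and to rule ensembles. It does not require identified parameters or a finite-dimensional model.

For practitioners, the result shows that the number of folds is asymptotically irrelevant in this regime, provided each fold is a vanishing share of the sample. In Gaussian regression, the refits can be replaced by a count of the active neurons or rules.

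For theorists, it reduces the risk of a cross-validated learner with data-dependent features to a question about one estimator in white noise. The method may be useful elsewhere. To identify the limit of CV, it suffices to find a lower bound that has the right mean.

Several questions remain open. We do not know whether the finite grid can be dropped for networks. For smooth activations, the lower bound would have to account for the movement of the features. For narrow or deep networks, the limiting problem is not convex, and our use of Stein's identity does not apply.

\appendix

\section{Proofs: Convergence of fits}\label{app:fits}

Throughout the appendices, $C$ and $c$ denote positive constants that may change between uses.

\subsection{Proof of Lemma~\ref{lem:rescale}}

The first-order conditions for $(v,\mu)$ are
\begin{equation}\label{eq:kkt}
\nabla A(\theta)=0\text{ on }\V,\qquad\nabla A(\theta)[\phi]\ge-\lambda\text{ for all }\phi,\text{ with equality on the support of }\mu.
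\end{equation}
They are necessary and sufficient, and the same conditions hold for $(v',\mu')$. So $D$ vanishes on $\V$, is nonnegative on the support of $\mu$, and is nonpositive on the support of $\mu'$. Therefore
\[
|D[\psi]|\le\int D[\phi]\,d\mu\le\int D[\phi]\,d\mu-\int D[\phi]\,d\mu'=-D[\theta'-\theta].\qed
\]

\subsection{The limiting problem}

Since $\D$ is a bounded VC class, $\Dbar$ is compact and $G$ has a continuous version on it. Take an orthonormal basis of $H$ that consists of bounded functions, and let $u_1,u_2,\dots$ be its image under $\Sigma^{1/2}$. Then
\[
G=\sum_j\xi_j\ip{u_j}\cdot
\]
with independent standard normal $\xi_j$. By the It\^o--Nisio theorem, the series converges almost surely and in $L^2$, uniformly on $\Dbar$ and on the unit ball of $\V$. Thus $Z$ lies in the closure $\mathbb B$ of $\{\ip g\cdot:g\in H\}$ for this uniform norm. Elements of $\mathbb B$ act linearly on functions that have a representation.

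\paragraph{Existence}
Approximate $Z$ to within $\epsilon$ by some $\ip g\cdot$. Since $\|v\|\le\|\theta\|+C|\mu|$,
\[
L(\theta)+\lambda|\mu|\ge\tfrac12\|\theta\|^2-(\|g\|+\epsilon)\|\theta\|+(\lambda-C\epsilon)|\mu|.
\]
For small $\epsilon$ this shows that sublevel sets have bounded size. They are weakly compact, so a minimizer exists. Strict convexity of $L$ makes $\hat\theta^\lambda$ unique. The same compactness shows that $\hat\theta^\lambda$ is continuous in $Z\in\mathbb B$, and that weak limits of optimal measures are optimal.

\paragraph{Perturbations}
For $u\in H$, the shift $\ip u\cdot$ is a Cameron--Martin direction of $Z$. By Fubini's theorem, an event has probability zero if and only if it meets almost every line $\{Z+t\ip u\cdot:t\in\mathbb R\}$ in a Lebesgue null set. We call this the \emph{line principle}. The events to which we apply it are built from Borel sets by projections and countable operations, and are universally measurable.

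Apply Lemma~\ref{lem:rescale} with $A=L$ and $A'=L-t\ip u\cdot$. With $\Delta=\hat\theta_t^\lambda-\hat\theta^\lambda$, it gives $|\ip{\Delta-tu}\psi|\le\ip{tu-\Delta}\Delta$. Hence
\[
\|\Delta\|^2\le t\ip u\Delta,\qquad\|\Delta\|\le|t|\|u\|,\qquad|\ip{\Delta-tu}\psi|\le t^2\|u\|^2.
\]
A Lipschitz curve in $H$ is differentiable almost everywhere. So the derivative $\dot\theta_u$ of $\hat\theta_t^\lambda$ at $t=0$ exists almost surely. The functions $v+\int g(\phi)\phi\,d\mu$ with $v\in\V$ and $g$ continuous are dense in $F(\mu)$, as one sees by letting $g$ concentrate near a support point. It follows that, for every optimal $\mu$,
\begin{equation}\label{eq:derivative}
\Pi_{F(\mu)}\dot\theta_u=\Pi_{F(\mu)}u,\qquad\ip u{\dot\theta_u}\ge\|\dot\theta_u\|^2\ge\|\Pi_{F(\mu)}u\|^2.
\end{equation}

\paragraph{Moments}
Let $g=\hat\theta^{\lambda_0/2}$. The norm $\|g\|$ is Lipschitz along Cameron--Martin directions, so it has Gaussian tails \citep[Section 4.5]{bogachev}. By \eqref{eq:kkt}, $Z(\theta)\le\ip g\theta+\lambda_0|\mu|/2$ for every representation. Therefore
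\[
L(\theta)+\lambda_0|\mu|\ge\tfrac12\|\theta\|^2-\|g\|\|\theta\|+\lambda_0|\mu|/2,
\]
and we can take $R_0=C(1+\|g\|^2)$ in Lemma~\ref{lem:fits}.

\paragraph{Stein's identity}
For $\lambda\ge\lambda_0$ the size of $\hat\theta^\lambda$ is below $R_0$. The series $\sum_j\xi_j\ip{u_j}{\hat\theta^\lambda}$ therefore converges to $G(\hat\theta^\lambda)$ in $L^1$. Gaussian integration by parts in each $\xi_j$ gives
\begin{equation}\label{eq:stein}
E[G(\hat\theta^\lambda)]=E\Big[\sum_j\ip{u_j}{\dot\theta_{u_j}}\Big]<\infty.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:fits}}

The claims about the limiting problem have just been shown. In the next two paragraphs, $\phi$ and $\phi'$ range over $\D$ and a basis of $\V$. Statements that are linear or bilinear in these functions extend to all $\theta,\theta'$ of bounded size.

\paragraph{Empirical process bounds}
The classes $\{e\phi\}$, $\{h\theta_0\phi\}$, $\{h\phi\phi'\}$ and $\{e^2\phi\phi'\}$ have polynomial uniform covering numbers. The envelope of the first has bounded fourth moments, and the others have envelopes with bounded second moments. The maximal inequality of \citet[Theorem 2.14.1]{vw} gives uniform laws of large numbers for the last three classes. For $\mathbb G_N(f)=N^{-1/2}\sum_{i\le N}e_if(X_i)$ it also gives, uniformly in $n$,
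\begin{equation}\label{eq:maximal}
\sup_NE\sup_\phi\mathbb G_N(\phi)^4\le C,\qquad\lim_{\delta\to0}\limsup_{N\to\infty}E\sup_{\|\phi-\phi'\|\le\delta}\mathbb G_N(\phi-\phi')^2=0.
\end{equation}
Together with Lyapunov's central limit theorem, this shows that $G_n$ converges weakly to $G$ in the uniform norm. By the almost sure representation theorem \citep[Theorem 1.10.4]{vw}, we may assume that the convergence is almost sure.

A second-order expansion of $b$ gives, uniformly over bounded sizes,
\[
L_n(\theta)=\frac1n\sum_i\big(\tfrac12h\theta^2-h\theta_0\theta\big)(X_i)-G_n(\theta)+o(1),\qquad L_n^k(\theta)=-G_n^k(\theta)+O(p_k).
\]
By \eqref{eq:maximal}, $E\sum_k\sup_\phi G_n^k(\phi)^4\le C\sum_kp_k^2\to0$. This proves the first five statements of part 1, in probability.

\paragraph{Sums over folds}
For fixed $\phi,\phi'$, the sum $\sum_kG_n^k(\phi)G_n^k(\phi')$ has mean tending to $\ip\phi{\Sigma\phi'}$ and variance $O(\sum_kp_k^2)$. For uniformity, let $f=\phi-\phi'$ with $\|f\|\le\delta$. For any $N$,
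\[
\sum_kG_n^k(f)^2\le\frac Nn\sum_ie_i^2f(X_i)^2+\sum_{k:|I_k|>N}G_n^k(f)^2.
\]
By \eqref{eq:maximal}, we can fix $N$ so that the supremum of the second term has small expectation for all small $\delta$. The supremum of the first term is at most $CN\delta^2+o_p(1)$. A finite $\delta$-net and the Cauchy--Schwarz inequality now give the last statement of part 1, in probability. Along a suitable subsequence, all six statements hold almost surely.

\paragraph{Minimizers}
On representations of size exactly $R_0$, the limiting objective exceeds $1$ for all $\lambda\ge\lambda_0$. By part 1, all full-sample and leave-out objectives eventually exceed $1/2$ there. They are convex and vanish at the origin, so they are positive at all larger sizes. Over bounded sizes the minimum is attained, because the features take a compact set of values on the sample. Hence minimizers exist and have size less than $R_0$.

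Finitely supported measures on $\D$ are weakly dense among the measures on $\Dbar$ of the same mass. So part 1 implies that weak limit points of minimizers are optimal in the limit. Weak convergence of measures on the compact set $\Dbar$ implies convergence of the represented functions in $H$. Part 2 follows from the uniqueness of $\hat\theta^\lambda$.\qed

\section{Proofs: Convergence of CV}\label{app:cv}

\subsection{Proof of Lemma~\ref{lem:lower}}

Drop $\lambda_n$ from the notation. Put $\Delta_k=\hat\theta_n^{-k}-\hat\theta_n$ and $S_k=\nabla L_n^k(\hat\theta_n)$. Let $Q_k$ be the Hessian form of $L_n^{-k}$, averaged over the segment from $\hat\theta_n$ to $\hat\theta_n^{-k}$. Apply Lemma~\ref{lem:rescale} with $A=L_n$ and $A'=L_n^{-k}$, for which $D=Q_k(\Delta_k,\cdot)-S_k$. For $\psi$ as in that lemma,
\[
S_k[\psi]-Q_k(\Delta_k,\psi)\le S_k[\Delta_k]-Q_k(\Delta_k,\Delta_k).
\]
Using convexity of $L_n^k$, and completing the square in $\Delta_k$, we get
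\begin{equation}\label{eq:onesided}
L_n^k(\hat\theta_n^{-k})-L_n^k(\hat\theta_n)\ge S_k[\Delta_k]\ge S_k[\psi]-\tfrac14Q_k(\psi,\psi).
\end{equation}

Let $\psi_1,\dots,\psi_r$ be orthonormal functions of the form $\psi_j=v_j+\int g_j(\phi)\phi\,d\mu$, with $g_j$ continuous on $\Dbar$. Define $\psi_{nj}$ in the same way from the measure of $\hat\theta_n$. These functions have bounded size and converge to $\psi_j$ in $H$. Put
\[
s_{kj}=S_k[\psi_{nj}]=-G_n^k(\psi_{nj})+O(p_k).
\]
By Lemma~\ref{lem:fits}, $\max_{k,j}|s_{kj}|\to0$. For large $n$ we may therefore use $\psi=2\sum_js_{kj}\psi_{nj}$ in \eqref{eq:onesided}, for every $k$.

All fits are uniformly bounded. Hence, uniformly in $k$,
\[
Q_k(\psi,\psi)\le\frac{1+o(1)}n\sum_i(h\psi^2)(X_i)=(4+o(1))\sum_js_{kj}^2.
\]
Summing \eqref{eq:onesided} over $k$, and using Lemma~\ref{lem:fits} again,
\[
O_n\ge(1-o(1))\sum_j\sum_ks_{kj}^2\to\sum_j\ip{\psi_j}{\Sigma\psi_j}.
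\]
Functions of this form are a dense subspace of $F(\mu)$. The supremum of the right-hand side is therefore $\trace(\Pi_{F(\mu)}\Sigma)$.\qed

\subsection{Proof of Lemma~\ref{lem:stein}}

Lemma~\ref{lem:frozen} is proved in Appendices~\ref{app:rules} and~\ref{app:relu}, which use only Appendix~\ref{app:fits}. It gives $\dot\theta_{u_j}=\Pi^\lambda u_j$ almost surely. Substitute this into \eqref{eq:stein}, and note that $\sum_j\|\Pi^\lambda u_j\|^2=\trace(\Pi^\lambda\Sigma)$.\qed

\subsection{Proof of Lemma~\ref{lem:cv}}

Fix $\lambda$, take $\lambda_0\le\lambda$, and drop $\lambda$ from the notation. Since $L_n(\hat\theta_n)\to L(\hat\theta)$, we need to show that $O_n\to\df$ in probability. By weak compactness and Lemmas~\ref{lem:fits}--\ref{lem:frozen},
\begin{equation}\label{eq:liminf}
\liminf_nO_n\ge\df\quad\text{almost surely}.
\end{equation}

\paragraph{Truncation}
For a constant $R$, let $\hat\theta_{n,R}$, $\hat\theta_{n,R}^{-k}$ and $\hat\theta_R$ be minimizers over representations of size at most $R$. We take the original fit whenever it is a minimizer that satisfies the constraint. Otherwise we take a measurable selection based on the observations being fitted. Such a selection exists by continuity in $w$ for networks, and by pointwise measurability for rules. As in Lemma~\ref{lem:fits}, the constrained fits converge to $\hat\theta_R$, uniformly in $k$.

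Let $O_{n,R}$ be the optimism of the constrained fits. Each of $\hat\theta_{n,R}$ and $\hat\theta_{n,R}^{-k}$ is at least as good as the other for its own objective. Adding these two inequalities gives $L_n^k(\hat\theta_{n,R}^{-k})\ge L_n^k(\hat\theta_{n,R})$. So $O_{n,R}\ge0$ for every sample. On the event $\{R_0<R\}$, eventually $O_{n,R}=O_n$.

\paragraph{The mean}
For non-random $\theta$, let $M_n(\theta)=E[L_n(\theta)]$. This converges to $\tfrac12\|\theta\|^2-\ip{\theta_0}\theta$, uniformly over uniformly bounded $\theta$. Since $\hat\theta_{n,R}^{-k}$ is independent of fold $k$, bounded convergence gives
\[
E\Big[\sum_kL_n^k(\hat\theta_{n,R}^{-k})\Big]=\sum_kp_kE\big[M_n(\hat\theta_{n,R}^{-k})\big]\to E\big[\tfrac12\|\hat\theta_R\|^2-\ip{\theta_0}{\hat\theta_R}\big].
\]
By \eqref{eq:maximal}, $L_n(\hat\theta_{n,R})$ is uniformly integrable, so its mean tends to $E[L(\hat\theta_R)]$. Subtracting, we obtain $E[O_{n,R}]\to E[G(\hat\theta_R)]$.

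The limiting objective is nonpositive at $\hat\theta_R$, so its size is less than $R_0$ for every $R$. Also $\hat\theta_R=\hat\theta$ once $R>R_0$. Dominated convergence and Lemma~\ref{lem:stein} give $E[G(\hat\theta_R)]\to E[\df]$ as $R\to\infty$.

\paragraph{Conclusion}
Let $\df_R=\df\cdot\mathbf 1(R_0<R)$. The variable $(\df_R-O_{n,R})_+$ is bounded by $\df$, and tends to zero by \eqref{eq:liminf}. Hence
\[
E|O_{n,R}-\df_R|=E[O_{n,R}-\df_R]+2E(\df_R-O_{n,R})_+\to E[G(\hat\theta_R)]-E[\df_R].
\]
Both this limit and the probability that $R_0\ge R$ tend to zero as $R\to\infty$. So $O_n\to\df$ in probability.\qed

\section{Characterizing the limit for rule ensembles}\label{app:rules}

Write $\|f\|_\Sigma^2=\ip f{\Sigma f}=E[\sigma^2(X)f(X)^2]$. Define the sets of \emph{peaks}
\[
\A_C=\big\{\phi\in\Dbar:\ G(\phi')-G(\phi)\le C\|\phi'-\phi\|_\Sigma^2\text{ for all }\phi'\in\Dbar\big\},\qquad\A=\bigcup_{C>0}\A_C.
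\]
Rules are integer-valued, so $|\phi'-\phi|\le|\phi'-\phi|^2$ pointwise. For bounded $g$ it follows that
\begin{equation}\label{eq:integer}
|\ip g{\Sigma(\phi'-\phi)}|\le\|g\|_\infty\|\phi'-\phi\|_\Sigma^2.
\end{equation}
This has two consequences. Every maximizer of $G+\ip g\cdot$ over $\Dbar$ lies in $\A_C$ for $C\ge\|\Sigma^{-1}g\|_\infty$. And $\A$ does not change when $\ip u\cdot$ is added to $G$, for bounded $u$.

\begin{lemma}[Finitely many peaks]\label{lem:peaks}
For every $C>0$, $E|\A_C|\le E\exp\big(16C\sup_\phi G(\phi)\big)<\infty$.
\end{lemma}

For Brownian motion, the discreteness of the corresponding set is known \citep{abramson}. The change of measure below is in the spirit of the Gaussian representation of the Wills functional \citep{vitale}.

\begin{proof}
Let $\D_N$ be increasing finite subsets of $\Dbar$ with dense union. Define $\A_C(\D_N)$ as above, with $\D_N$ in place of $\Dbar$. Then $\phi\in\A_C(\D_N)$ if and only if $\phi$ maximizes
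\[
\phi'\mapsto G(\phi')+2C\ip\phi{\Sigma\phi'}-C\|\phi'\|_\Sigma^2
\]
over $\D_N$. Let $\phi^*$ be the almost surely unique maximizer of $G(\phi')-C\|\phi'\|_\Sigma^2$ over $\D_N$. By the Cameron--Martin formula,
\[
\Pr\big(\phi\in\A_C(\D_N)\big)=E\big[\mathbf 1(\phi^*=\phi)\exp\big(2CG(\phi)-2C^2\|\phi\|_\Sigma^2\big)\big].
\]
Summing over $\phi$ gives $E|\A_C(\D_N)|\le E\exp(2C\sup G)$. This is finite by Gaussian concentration.

Now let $\phi\in\A_C$. It is the unique maximizer of the continuous function $G-2C\|\cdot-\phi\|_\Sigma^2$ on $\Dbar$. Maximizers $\phi_N$ of this function on $\D_N$ therefore converge to $\phi$. For $\phi'\in\D_N$, by \eqref{eq:integer},
\[
G(\phi')-G(\phi_N)\le2C\ip{\phi'+\phi_N-2\phi}{\Sigma(\phi'-\phi_N)}\le8C\|\phi'-\phi_N\|_\Sigma^2.
\]
So $\phi_N\in\A_{8C}(\D_N)$, and $|\A_C|\le\liminf_N|\A_{8C}(\D_N)|$. Fatou's lemma completes the proof.
\end{proof}

\paragraph{General position}
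Suppose that a fixed measurable rule assigns to each finite tuple of features a polynomial of degree at most two in finitely many values $Z(f)$, with $f$ in the span of $\V$ and the tuple. We claim that, almost surely, no non-constant polynomial assigned to a tuple from $\A$ vanishes at $Z$.

To see this, fix a countable dense set of bounded functions $u$. A non-constant polynomial is non-constant along every line in at least one of these directions, since its leading part is nonzero at some $\ip u\cdot$. On such a line it has at most two zeros. The set $\A$ is countable and does not change along the line. The line principle proves the claim.

\paragraph{Candidate solutions}
Let $S\subset\A$ be finite and linearly independent modulo $\V$. Let $F_S$ be the span of $\V$ and $S$, with projection $\Pi_S$. Let $\rho_S\in F_S$ represent $Z$ on $F_S$. Let $\kappa_S\in F_S$ be orthogonal to $\V$, with $\ip{\kappa_S}\phi=1$ for $\phi\in S$. By \eqref{eq:kkt}, $S$ is the support of an optimal measure if and only if $\rho_S-\lambda\kappa_S$ has positive coefficients on $S$ and
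\begin{equation}\label{eq:slack}
\mathrm{slack}(\phi)=\lambda\big(1-\ip{\kappa_S}\phi\big)-Z(\phi-\Pi_S\phi)\ge0\quad\text{for all }\phi\in\Dbar.
\end{equation}
In that case $\hat\theta^\lambda=\rho_S-\lambda\kappa_S$.

The slack equals $\lambda-G(\phi)-\ip g\phi$ for a bounded function $g$, so its minimum is attained in some $\A_C$. The same $C$ works under small changes of $\lambda$ and small shifts of $Z$ in a bounded direction. Locally, therefore, \eqref{eq:slack} is a finite system of inequalities.

\begin{proof}[Proof of Lemma~\ref{lem:frozen} for rules]
The function $\theta_0-\hat\theta^\lambda$ is bounded. By \eqref{eq:kkt}, every optimal measure is therefore supported on a finite set $\A_C$.

Suppose that the support satisfies a linear relation modulo $\V$. Then \eqref{eq:kkt} shows that the coefficients of the relation sum to zero. We can move the weights along the relation until one vanishes, without changing the fit or the mass. So the support of every optimal measure contains a linearly independent optimal support $S$.

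For fixed $\lambda$, general position shows that $\mathrm{slack}(\phi)\ne0$ for all $\phi\in\A\setminus F_S$, almost surely and for all $S$ at once. Support points of optimal measures have zero slack, so they lie in $F_S$. Hence $F(\mu)=F_S=F^\lambda$.

Now shift $Z$ by $t\ip u\cdot$. The slack of features in $F_S$ does not change. The finitely many other relevant slacks, and the coefficients, stay positive for small $t$. So $S$ remains optimal, and $\rho_S$ moves by $t\Pi_Su$. By the line principle, $F_t^\lambda=F_S$ for almost all small $t$. The three expansions then hold without remainder.
\end{proof}

\section{Characterizing the limit for ReLU networks}\label{app:relu}

Write $G(w)=G(\phi_w)$. Call a unit vector $w$ \emph{interior} if its hyperplane $\{x:w\cdot\tilde x=0\}$ meets $\mathcal X$. The proof of the next lemma adapts the argument of \citet{dek} for the non-differentiability of Brownian motion.

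\begin{lemma}[No flat maxima]\label{lem:rough}
Almost surely, there is no interior $w$, vector $a\in\mathbb R^{d+1}$ and constant $C$ such that both of the following hold.
\begin{enumerate}
\item $G(w')-a\cdot w'\le C\|w'-w\|^2$ for all unit vectors $w'$.
\item For every $0<r<1/C$, some unit vector $w'$ with $r\le\|w'-w\|\le2r$ satisfies $G(w')-a\cdot w'\ge-Cr^2$.
\end{enumerate}
The same is true for $-G$.
\end{lemma}

\begin{proof}
It suffices to fix an integer $C$ and to consider $\|a\|\le C$ and $w\in\mathcal W$. Here $\mathcal W$ is the compact set of unit vectors whose hyperplane contains a point at distance at least $1/C$ from the complement of $\mathcal X$.

\emph{Geometry.} Let $w^\circ\in\mathcal W$. A unit vector orthogonal to $w^\circ$ defines an affine function of $x$ that does not vanish identically on any relatively open piece of the hyperplane of $w^\circ$. If $w'\ne w^\circ$ is a nearby unit vector, the direction of $w'-w^\circ$ is nearly orthogonal to $w^\circ$. By compactness, there is a $c_0>0$ such that, for all sufficiently close pairs,
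\begin{equation}\label{eq:geometry}
|(w'-w^\circ)\cdot\tilde x|\ge6c_0\|w'-w^\circ\|
\end{equation}
on some ball in $\mathcal X$ of radius $c_0$, centered on the hyperplane of $w^\circ$.

Let $N=6d+5$ and $\gamma=\max(2,3\sup_{\mathcal X}\|\tilde x\|/c_0)$. Put $r_j=\gamma^jr$ for $j=1,\dots,N$, and let $r\to0$. Define shells of unit vectors and slabs in $\mathcal X$ by
\[
\mathcal S_j=\{w':r_j/2\le\|w'-w^\circ\|\le3r_j\},\qquad T_j=\{x:c_0r_j<|w^\circ\cdot\tilde x|<2c_0r_j\}.
\]
The slabs are disjoint and have probability of exact order $r$. The standardized variables $\zeta_j=G(\mathbf 1_{T_j})/\Var(G(\mathbf 1_{T_j}))^{1/2}$ are therefore independent standard normal.

\emph{Regression on the slabs.} For almost every $x$,
\begin{equation}\label{eq:kink}
(w'\cdot\tilde x)_+=(w'\cdot\tilde x)\mathbf 1(w^\circ\cdot\tilde x>0)+|w'\cdot\tilde x|\,\mathbf 1\big((w'\cdot\tilde x)(w^\circ\cdot\tilde x)<0\big).
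\end{equation}
Accordingly, the covariance of $G(w')$ and $\zeta_j$ equals $a_j\cdot w'+B_j(w')$, where $\|a_j\|=O(r^{1/2})$ and $B_j\ge0$.

If $w'\in\mathcal S_i$ with $i<j$, the two signs in \eqref{eq:kink} agree on $T_j$, by the choice of $\gamma$. So $B_j(w')=0$. If $w'\in\mathcal S_j$, then \eqref{eq:geometry} shows that the signs differ, with $|w'\cdot\tilde x|\ge c_0r_j$, on a part of $T_j$ of probability at least $cr$. So $B_j(w')\ge cr^{3/2}$. We can write
\[
G(w')=G^\perp(w')+\sum_{j\le N}\zeta_j\big(a_j\cdot w'+B_j(w')\big),
\]
where the process $G^\perp$ is independent of $\zeta_1,\dots,\zeta_N$.

\emph{Anti-concentration.} For a non-random vector $a^\circ$, let
\[
m_j=\max_{w'\in\mathcal S_j}\Big[G^\perp(w')+\sum_{i\le j}\zeta_iB_i(w')-a^\circ\cdot w'\Big].
\]
Given $G^\perp$ and $\zeta_1,\dots,\zeta_{j-1}$, this is an increasing function of $\zeta_j$ with slope at least $cr^{3/2}$. For any constant $C'$, the conditional probability that $|m_j|\le C'r^2$ is thus $O(r^{1/2})$. The probability that this happens for all $j$ is $O(r^{N/2})$.

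\emph{Union bound.} Take an $r/2$-net of $\mathcal W$ with $O(r^{-d})$ points, and an $r^2$-net of the ball of radius $C+1$ with $O(r^{-2d-2})$ points. Outside an event of probability $O(r^{-d}e^{-c/r})$, we have $\|\sum_j\zeta_ja_j\|\le1$ for every $w^\circ$ in the first net.

Suppose that $(w,a)$ has properties 1 and 2. Choose net points $w^\circ$ near $w$ and $a^\circ$ near $a-\sum_j\zeta_ja_j$. Property 1 gives $m_j\le C'r^2$, and property 2 at scale $r_j$ gives $m_j\ge-C'r^2$, for all $j$. The probability that such a pair exists is therefore $O(r^{N/2-3d-2})=O(r^{1/2})$. Let $r\to0$. The claim for $-G$ follows by symmetry.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frozen} for networks]
We drop $\lambda$ from the notation, and write $\eta=Z-\ip{\hat\theta}\cdot$ for the residual process.

\emph{Finitely many neurons.} By \eqref{eq:derivative} and \eqref{eq:stein}, almost surely every optimal $\mu$ satisfies
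\[
\trace(\Pi_{F(\mu)}\Sigma)\le\sum_j\ip{u_j}{\dot\theta_{u_j}}<\infty.
\]
Since $\Sigma$ is bounded below, $F(\mu)$ has finite dimension.

An active feature has $\eta(\phi)=\lambda>0$, while $\eta$ vanishes on $\V$. So its weight vector is interior, and its negative is not active. We identify $\phi_w$ with $\phi_{-w}$, since their difference is affine. Interior neurons with distinct hyperplanes are linearly independent modulo $\V$, because each has a kink at points where the others are affine. It follows that the optimal measure has finitely many atoms and is unique. Call $Z$ \emph{regular} if this is so.

Let $J$ be the smallest number of atoms of an optimal measure. It is lower semicontinuous in $Z$, hence measurable. By the line principle and Lebesgue's density theorem, almost surely the set of $t$ for which the shifted observation is regular and $J_t=J$ has density one at $0$. From now on $t\to0$ within this set.

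\emph{Differentiability of the weights.} Write
\[
\hat\theta_t=v(t)+\sum_{j\le J}\epsilon_j\,(\beta_j(t)\cdot\tilde x)_+,\qquad w_j(t)=\beta_j(t)/\|\beta_j(t)\|,
\]
with signs $\epsilon_j$. The optimal measures converge weakly and have the same number of atoms as their limit. We can therefore label and orient the neurons so that the signs are constant and $(v(t),\beta(t))\to(v(0),\beta(0))$.

The map from $(v,\beta)$ to $\theta\in H$ is Fr\'echet differentiable at this point, with derivative
\[
(\dot v,\dot\beta)\mapsto\dot v+\sum_j\epsilon_j\,(\dot\beta_j\cdot\tilde x)\,\mathbf 1(\beta_j(0)\cdot\tilde x>0).
\]
This linear map is injective. Indeed, the affine pieces on the two sides of a generic point of hyperplane $j$ differ by $\epsilon_j\dot\beta_j\cdot\tilde x$. Since $\hat\theta_t$ is differentiable at $0$, so are the parameters. In particular $w_j(t)=w_j(0)+t\dot w_j+o(t)$.

\emph{The neurons do not move.} Suppose that $\dot w_j\ne0$, and put $w=w_j(0)$. Assume that $\epsilon_j=1$. The other case is the same, with $-G$ in place of $G$. Because the admissible $t$ have density one, for every small $r$ there is one with $|t|\le Cr$ for which $w'=w_j(t)$ satisfies $r\le\|w'-w\|\le2r$. The feature $\phi_w$ maximizes $\eta$, and $\phi_{w'}$ maximizes $\eta_t$. Hence
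\[
0\le\lambda-\eta(\phi_{w'})\le(\eta_t-\eta)(\phi_{w'}-\phi_w)\le2|t|\|u\|\,\|\phi_{w'}-\phi_w\|\le Cr^2.
\]
Next, $\theta_0-\hat\theta$ and the density of $X$ are bounded. By \eqref{eq:kink} with $w^\circ=w$, the function $w'\mapsto\ip{\theta_0-\hat\theta}{\phi_{w'}}$ is linear up to an error $O(\|w'-w\|^2)$. The same is true of the constant $\lambda=\lambda w\cdot w'+\lambda\|w'-w\|^2/2$ on the unit sphere. So for some vector $a$,
\[
\eta(\phi_{w'})-\lambda=G(w')-a\cdot w'+O(\|w'-w\|^2).
\]
The left-hand side is nonpositive for all $w'$, and it is at least $-Cr^2$ at the points found above. This contradicts Lemma~\ref{lem:rough}. Hence $\dot w_j=0$ for all $j$.

\emph{The expansions.} It follows that $\dot\theta_u\in F^\lambda$, and then \eqref{eq:derivative} gives $\dot\theta_u=\Pi u$. The active features are linearly independent modulo $\V$ and move by $o(t)$ in $H$, so $\Pi_t=\Pi+o(t)$. By \eqref{eq:kkt}, $\rho_t-\hat\theta_t$ is the element of the active space that is orthogonal to $\V$ and has inner product $\lambda$ with every active feature. It therefore moves by $o(t)$ as well.
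\end{proof}

\section{Convergence of risk}\label{app:risk}

\subsection{Proof of Lemma~\ref{lem:ties}}

Let $\lambda<\lambda'$, with optimal measures $\mu$ and $\mu'$. Adding the two optimality inequalities gives $|\mu|\ge|\mu'|$. By uniqueness of the fit at $\lambda$, it follows that
\begin{equation}\label{eq:monotone}
\hat\theta^\lambda\ne\hat\theta^{\lambda'}\quad\Longrightarrow\quad L(\hat\theta^\lambda)<L(\hat\theta^{\lambda'}).
\end{equation}

\paragraph{Finite grids}
Fix $\lambda<\lambda'$ and let $\mathcal E$ be the event $SURE(\lambda)=SURE(\lambda')$. For almost every $Z\in\mathcal E$ and every $j$, the set of $t$ with $Z+t\ip{u_j}\cdot\in\mathcal E$ has density one at $0$. By \eqref{eq:sure} and Lemma~\ref{lem:frozen}, $SURE(\lambda)$ has derivative $-\ip{\rho^\lambda}{u_j}$ along a set of density one. The same holds for $\lambda'$. Hence $\rho^\lambda=\rho^{\lambda'}$ almost surely on $\mathcal E$.

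Differentiating this identity in the same way gives $\Pi^\lambda u_j=\Pi^{\lambda'}u_j$ for all $j$. So $\df(\lambda)=\df(\lambda')$ almost surely on $\mathcal E$. By \eqref{eq:monotone}, the two fits are then equal.

\paragraph{Intervals}
We use the notation of Appendix~\ref{app:rules}, and identify features that agree modulo $\V$. For all $\lambda$ at once, optimal measures have finite support in $\A$. By linear independence the optimal measure is unique, so $F(\mu)=F^\lambda$. Let $\Lambda_S$ be the set of $\lambda>0$ at which its support is $S$. This set is an interval, defined by strict linear inequalities for the coefficients and by \eqref{eq:slack}. On $\Lambda_S$,
\begin{equation}\label{eq:segment}
SURE(\lambda)=\tfrac12\lambda^2\|\kappa_S\|^2-\tfrac12\|\rho_S\|^2+\trace(\Pi_S\Sigma).
\end{equation}

Suppose that $\lambda\in\Lambda_S$ is an endpoint of $\Lambda_S$. Since \eqref{eq:slack} is locally a finite system, some $\phi\in\A$ has zero slack and nonzero slope $1-\ip{\kappa_S}\phi$. The slope is positive at a left endpoint and negative at a right endpoint. Then $\phi\notin F_S$, and
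\begin{equation}\label{eq:endpoint}
\lambda=Z(f_{S,\phi}),\qquad f_{S,\phi}=\frac{\phi-\Pi_S\phi}{1-\ip{\kappa_S}\phi}.
\end{equation}

If $\Lambda_S$ were a single point, \eqref{eq:endpoint} would hold for two features $\phi,\phi'$ with slopes of opposite signs. These features are distinct. They are not negatives of each other, because both have zero slack. So $S\cup\{\phi,\phi'\}$ is linearly independent modulo $\V$, and $f_{S,\phi}\ne f_{S,\phi'}$. General position rules out $Z(f_{S,\phi})=Z(f_{S,\phi'})$. It also rules out \eqref{eq:endpoint} at the two endpoints of $\Lambda$. Hence every non-empty set $\Lambda_S\cap\Lambda$ is a non-degenerate interval. By \eqref{eq:segment}, the infimum of $SURE$ is approached along rationals.

Finally, suppose that two minimizers $\lambda<\lambda'$, with supports $S$ and $S'$, give different fits. By \eqref{eq:segment}, each is the left endpoint of its interval within $\Lambda$, unless its support is empty. In that case we move it to the left endpoint, which does not change the fit. So $\lambda'$ has the form \eqref{eq:endpoint}, and $\lambda$ either has this form or equals $\min\Lambda$.

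By \eqref{eq:monotone}, $\trace(\Pi_S\Sigma)>\trace(\Pi_{S'}\Sigma)$. Substituting into \eqref{eq:segment} expresses $SURE(\lambda)-SURE(\lambda')$ as a quadratic form in $Z$ plus a strictly positive constant. By general position, this almost surely does not vanish.\qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:risk}}

Part 1 follows from Lemmas~\ref{lem:fits} and~\ref{lem:cv}.

For part 2, take $\lambda_0=\min\Lambda$. Pass to a further subsequence along which, almost surely, $CV_n(\lambda)\to SURE(\lambda)$ for all $\lambda$ in the finite grid, or for all rational $\lambda$ in the interval. By Lemma~\ref{lem:ties},
\[
\limsup_nCV_n(\lambda_n^*)\le\inf_\Lambda SURE.
\]
Let $\lambda$ be a limit point of $\lambda_n^*$. Along the corresponding subsequence, $\liminf_nCV_n(\lambda_n^*)\ge SURE(\lambda)$. This is immediate for a finite grid. For an interval it follows from Lemmas~\ref{lem:fits}, \ref{lem:lower} and~\ref{lem:ties}.

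Every limit point therefore minimizes $SURE$. In particular $\hat\theta^*$ exists, and it is unique by Lemma~\ref{lem:ties}. Lemma~\ref{lem:fits} now gives $\hat\theta_n^*\to\hat\theta^*$ almost surely.

A second-order expansion of $b$ shows that $\bar L_n(\theta,\theta_0)\to\tfrac12\|\theta-\theta_0\|^2$, uniformly over uniformly bounded $\theta$. The size of $\hat\theta_n^*$ is eventually below $R_0$, so the loss converges. Corollary~\ref{cor:risk} follows by bounded convergence.\qed

\subsection{Proof of Corollary~\ref{cor:cp}}

Here $\df=\sigma^2\dim F^\lambda$. The empirical Gram matrix of the functions $\psi_{nj}$ in the proof of Lemma~\ref{lem:lower} converges to the identity. With Lemma~\ref{lem:frozen}, this gives $\liminf_n\sigma^2q_n\ge\df$ almost surely.

Condition on the inputs. The vector of fitted values of the constrained fit $\hat\theta_{n,R}$ is the proximal map of a convex function, applied to the vector of outcomes. Its Jacobian exists almost everywhere and is positive semi-definite.

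Let $\mathcal E_n$ be the event that $\hat\theta_n$ has size less than $R$. On $\mathcal E_n$, add to the outcomes a small vector in the span of $\V$ and the active features. By \eqref{eq:kkt}, the fitted values move by the same vector. So the trace of the Jacobian is at least $q_n\mathbf 1_{\mathcal E_n}$. Gaussian integration by parts, Lemma~\ref{lem:fits} and \eqref{eq:maximal} give
\[
E[\sigma^2q_n\mathbf 1_{\mathcal E_n}]\le E[G_n(\hat\theta_{n,R})]\to E[G(\hat\theta_R)].
\]
The last step in the proof of Lemma~\ref{lem:cv} now applies, with $\sigma^2q_n\mathbf 1_{\mathcal E_n}$ in place of $O_{n,R}$. It shows that $\sigma^2q_n\to\df$ in probability. Since $O_n$ has the same limit, the corollary follows.\qed

\end{document}
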